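\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Exact tail tests in the Cox model]{Exact tail tests in the Cox model and the number of digits of the covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the baseline of a Cox model is extended by a Pareto tail, the threshold is chosen by tests whose critical value is taken to be free of the parameters and of the censoring. We ask whether this can be made exactly true. If the regression parameter is unknown, the answer depends on the number $b$ of digits with which the covariates of the $n$ individuals are recorded. For $b\le c_1n$, a vanishing randomized correction gives the test statistics an exactly known null law under arbitrary independent censoring, with no loss of local power. For $b\ge c_2n$, no test with a constant null rejection probability has any local power, even if the censoring law is known. For covariates with finitely many values we compute the best power, which is determined by the integer relations among these values.
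\end{abstract}

\maketitle

\section{Introduction}

Inference in the proportional hazards model \cite{Cox} rests almost entirely on large sample approximations, see \cite{ABGK}. These are least reliable in the tail, where few failures are observed. Grama and Jaun\^atre \cite{GJ} estimate extreme survival probabilities by giving the baseline a Pareto tail beyond a threshold, which they select by the consecutive likelihood ratio tests of \cite{GS}. Without censoring and covariates, the null law of these tests does not depend on the Pareto index. The critical value in \cite{GJ} is therefore simulated from uncensored Pareto samples. Its use under censoring is supported by a heuristic argument and by simulations, and the regression parameter is treated as known.

This paper asks whether such a calibration can be exact. We look for tests whose rejection probability, for a finite sample size $n$, is the same for every Pareto index, every regression parameter and every censoring law, and we ask how much power this costs. When the regression parameter is known, it costs nothing asymptotically. When it is unknown, there is a transition governed by the arithmetic of the covariates. Exactness is still free if they are recorded with up to $c_1n$ digits, and it destroys all local power beyond $c_2n$ digits. The second statement holds for any single known censoring law with a finite moment of positive order, for instance a fixed end of study, however late. It is censoring that creates the obstruction: in an uncensored sample the parameters can be removed by invariance, whatever the covariates.

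The idea of the positive result is as follows. One half of the sample is turned into an exact logistic regression, from which the censoring has disappeared. A local limit theorem for subset sums allows this half to cancel the unknown parameter in a martingale built on the other half. Averaging over all the splits, followed by a Gaussian deconvolution, recovers the information lost by splitting. For the negative result, censoring makes the power function analytic around zero hazard. If the covariates satisfy no short integer relation, the power minus the level has a zero of high order there, and so it is small at all bounded hazard rates.

Existing goodness-of-fit tests for such composite hypotheses under random censoring are calibrated asymptotically or by the bootstrap. We refer to \cite{Hjort} and \cite{CM}, and to \cite{BO} for Pareto tails. The total time on test gives exact tests when the number of failures is fixed in advance \cite{BP}, which independent censoring does not guarantee. Exact inference on the regression parameter is discussed in \cite{Sam}. It is well known that exact conditional logistic regression \cite{MP} degenerates for continuous covariates, and \cite{BJ} gives an approximately valid substitute. Conditioning does not explain our dichotomy: for distinct covariates, the minimal sufficient statistic determines all the observation times beyond the threshold, on both sides of the transition. To the best of our knowledge, neither side has been established before.

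Several tools are borrowed. The analytic study of similar tests goes back to Linnik \cite{Lin}. Our logistic reduction is a form of case-base sampling \cite{HM}, and the cancellation of the parameter is a lattice analogue of Wijsman's method \cite{Wij}. The Fourier treatment of subset sums is that of the number partitioning problem \cite{BCP}. Complex exponential martingales come from McLeish \cite{McL}. Martingales that reproduce a test of fixed sample size appear in \cite{SV} and \cite{KM}.

Section \ref{main} contains the model and the main results. In Section \ref{examples} we compute the best power for two models of covariates. Section \ref{selection} returns to the selection of the threshold. All proofs are in the Appendix.

\section{Main results}\label{main}

\subsection{Notations and model}

We observe $(t_i,\delta_i,z_i)$, $i=1,\dots,n$, where $z_i\in\R^p$ is a covariate, $t_i=\min\{X_i,C_i\}$ and $\delta_i=\one_{X_i\le C_i}$. Given the covariates, the failure times $X_i$ and the censoring times $C_i$ are all independent. In the model of \cite{GJ}, the hazard of $X_i$ beyond a threshold $s$ is $e^{\beta\cdot z_i}/(\theta t)$. We write this hypothesis as
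\[
\mathcal H(s):\quad X_i\text{ has hazard }\lambda_i/t\text{ for }t>s,\qquad \lambda_i=r_ie^{\eta\cdot x_i},
\]
where $\eta\in\R^q$ is unknown, while $r_i>0$ and $x_i\in\R^q$ are known functions of $z_i$. The two main cases are
\begin{align*}
\beta\text{ known:}&\quad r_i=e^{\beta\cdot z_i},\quad x_i=1,\quad \eta=-\ln\theta;\\
\beta\text{ unknown:}&\quad r_i=1,\quad x_i=(1,z_i),\quad \eta=(-\ln\theta,\beta).
\end{align*}
The hypothesis says nothing about the hazards below $s$. Nor does it restrict the censoring laws, which may vary with $i$.

The precision of the covariates is described by a lattice containing the $x_i$,
\[
\Gamma=Q_1^{-1}\Z\times\dots\times Q_q^{-1}\Z,\qquad N=Q_1\cdots Q_q,
\]
where the $Q_k$ are positive integers. Thus $N=1$ if $\beta$ is known, and $N=10^{pb}$ if $\beta$ is unknown and each covariate has $b$ decimal digits. Set $\Omega=\prod_k[-\pi Q_k,\pi Q_k]$.

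A test is a function $\phi$ of the data with values in $[0,1]$. It is \emph{similar} of level $\alpha\in(0,1)$ on a family of laws if $\E\phi=\alpha$ under each of them. As in \cite{GJ}, the design is regarded as fixed, so similarity is always meant conditionally on the covariates. Statistics may be randomized. This cannot be avoided, because with fixed censoring times and $\theta\to\infty$ the data become deterministic.

\subsection{Estimators}

Fix a grid of thresholds $0<s_0<\dots<s_d$. Let $\widehat\eta_j$ maximize the log-likelihood of the exceedances of $s_j$,
\[
\mathcal L_j(\eta)=\sum_{t_i>s_j}\Big(\delta_i\,\eta\cdot x_i-r_ie^{\eta\cdot x_i}\ln\frac{t_i}{s_j}\Big).
\]
If $\beta$ is known, $\widehat\theta_j=e^{-\widehat\eta_j}$ is the Hill type estimator of \cite{GJ}. With $\widehat I_j=\sum_{t_i>s_j}\delta_ix_ix_i^\top$, the standardized increments of these estimators are
\[
\zeta_j=\big(\widehat I_j^{-1}-\widehat I_{j-1}^{-1}\big)^{-1/2}(\widehat\eta_j-\widehat\eta_{j-1}),\qquad j=1,\dots,d.
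\]
We put $\zeta_j=0$ when this is undefined. Such increments are asymptotically independent and normal, a fact used for threshold selection by Wadsworth \cite{Wad}. The likelihood ratio statistics of \cite{GJ} on the grid are asymptotically quadratic forms in $\zeta=(\zeta_1,\dots,\zeta_d)$, see Section \ref{selection}.

\subsection{An exactly normal version of $\zeta$}

The next two conditions are needed for efficiency only. The constant $K\ge1$ is fixed, while the law of the observations and the lattice may change with $n$. Let $I_j=\E[\delta_1\one_{t_1>s_j}x_1x_1^\top]$ and $I_{d+1}=0$.

\begin{condition}\label{Creg}
The triples $(z_i,X_i,C_i)$ are i.i.d.\ and $\mathcal H(s_0)$ holds. The quantities $|x_i|$, $|\ln r_i|$ and $|\eta|$ are at most $K$. The eigenvalues of $I_j-I_{j+1}$, $0\le j\le d$, are at least $1/K$.
\end{condition}

\begin{condition}\label{Clat}
We have $x_i\in\Gamma$ and, for all $\omega\in\Omega$,
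\[
\E\big[\delta_1\one_{t_1>s_d}(1-\cos\omega\cdot x_1)\big]\ge K^{-1}\min\{1,|\omega|^2\}.
\]
\end{condition}

Condition \ref{Clat} says that the covariates do not concentrate near a coarser lattice. If $\beta$ is known, it follows from Condition \ref{Creg} after replacing $K$ by $5K$.

\begin{theorem}\label{exact}
There is a randomized statistic $\xi=(\xi_1,\dots,\xi_d)\in(\R^q)^d$, computed from the data, the grid, $\Gamma$ and $K$, with the following properties.
\begin{enumerate}
\item[(i)] Let $n$, the design $x_1,\dots,x_n\in\Gamma$ and the censoring laws be arbitrary, and let $0\le j<d$. Under $\mathcal H(s_j)$, the vector $(\xi_{j+1},\dots,\xi_d)$ is exactly standard normal. It is independent of the first $\lfloor\sqrt n\rfloor$ observations.
\item[(ii)] Assume Conditions \ref{Creg} and \ref{Clat}, and $\ln N\le n/(20K^3)$. Then $\xi-\zeta\to0$ in probability as $n\to\infty$.
\end{enumerate}
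\end{theorem}

The convergence in (ii) carries over to contiguous alternatives, so replacing $\zeta$ by $\xi$ costs no local power. The number of possible covariate values may be exponential in $n$. In particular, no two individuals need to share a value.

\subsection{Impossibility for finer covariates}

For the converse we require similarity on a much smaller family.

\begin{condition}\label{Ccens}
The parameter $\beta$ is unknown. All times lie in $[s_0,\infty)$. The censoring laws are known and satisfy $\E[(C_i/s_0)^{1/K}\mid z_i]\le K$.
\end{condition}

This covers the Pareto type censoring of \cite{GJ} and any bounded censoring. For $\lambda\in(0,\infty)^n$, let $\Pp_\lambda$ be the law of the data when $X_i$ has hazard $\lambda_i/t$ on $(s_0,\infty)$. Let $\mathcal P$ be the parametric family of the $\Pp_\lambda$ with $\lambda_i=e^{\eta\cdot x_i}$, $\eta\in\R^{p+1}$. The results below apply a fortiori to every null hypothesis containing $\mathcal P$, in particular to the semi-parametric model of \cite{GJ}.

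A \emph{relation} is a nonzero $k\in\Z^n$ with $\sum_ik_ix_i=0$. Let $\ell$ be the minimum of $\frac12\sum_i|k_i|$ over all relations, with $\ell=\infty$ if there is none.

\begin{theorem}\label{arith}
Assume Condition \ref{Ccens}, and let $\phi$ be similar of level $\alpha$ on $\mathcal P$.
\begin{enumerate}
\item[(i)] If $\sum_ik_i\ln\lambda_i=0$ for every relation $k$, then $\E_\lambda\phi=\alpha$.
\item[(ii)] For any $\Lambda>0$ and $\lambda\in(0,\Lambda]^n$,
\[
|\E_\lambda\phi-\alpha|\le\big(2K(1+K\Lambda)\big)^n\Big(1+\frac1{K\Lambda}\Big)^{-\ell}.
\]
\item[(iii)] If there is no relation, then $\E\phi=\alpha$ whenever the $X_i$ have densities.
\end{enumerate}
\end{theorem}

Covariates drawn independently from a law without atoms almost surely satisfy no relation. Then no similar test has any power. This should be compared with the uncensored case, where $\ln\ln(X_i/s_0)+\eta\cdot x_i$ is the logarithm of a standard exponential variable. There the least squares residuals of $\ln\ln(X_i/s_0)$ on $x_i$ have a known law for every design.

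On a lattice, relations exist as soon as $n>p+1$, but they can be too long to be of use. For a fixed bounded measurable $g$, consider the local alternative
\begin{equation}\label{alt}
X_i\text{ has hazard }\frac{e^{\eta\cdot x_i}}t\Big(1+\frac{g(t)}{\sqrt n}\Big),\qquad t>s_0.
\end{equation}
The choice $g=\one_{(s_j,\infty)}$ gives the change of Pareto index tested in \cite{GJ}.

\begin{theorem}\label{nopower}
There is a constant $c=c(K)$ with the following property. Assume Condition \ref{Ccens}, $|\eta|\le K$, and that the covariates are i.i.d.\ with $|x_i|\le K$ and
\[
\sup_z\Pp(z_1=z)\le e^{-cn}.
\]
Then the power against \eqref{alt} of any sequence of tests similar of level $\alpha$ on $\mathcal P$ tends to $\alpha$.
\end{theorem}

\section{Computation of the best power for two covariate models}\label{examples}

In this section $\beta$ is unknown, the true $\theta$ and $\beta$ are fixed, the covariates are i.i.d., and all times lie in $[s_0,\infty)$. The censoring times have a fixed common law with a finite moment of positive order and $\Pp(C_1>s_d)>0$. We take $g$ in \eqref{alt} constant on each of the cells $(s_0,s_1],\dots,(s_d,\infty)$, but not globally constant.

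Let $\pi_n$ be the supremum of the power against \eqref{alt} over the tests similar of level $\alpha$ on $\mathcal P$. For a vector function $x$ of the covariate, set
\[
\sigma^2(x)=\min_v\E\big[\delta_1\,(g(t_1)-v\cdot x(z_1))^2\big],
\]
the expectation being under the null. With $x(z)=(1,z)$, the usual efficient score test has power $\Phi(\sigma(x)-u_\alpha)+o(1)$. Here $\Phi$ is the standard normal distribution function and $\Phi(u_\alpha)=1-\alpha$.

\begin{theorem}\label{digits}
Let $z_1$ take values in the set of points of $[0,1]^p$ with $b=b_n$ decimal digits. Assume that the ratio of its law to the uniform law on this set stays between two positive constants. There exist $0<c_1<c_2<\infty$ such that
\[
\pi_n=\begin{cases}\Phi(\sigma(x)-u_\alpha)+o(1)&\text{if }b\le c_1n,\\ \alpha+o(1)&\text{if }b\ge c_2n.\end{cases}
\]
\end{theorem}

Now let $z_1$ have a fixed law with finite support. The additive group generated by the vectors $(1,z)$, for $z$ in the support, is free abelian of some rank $q'$. Let $x'(z)\in\Z^{q'}$ be the coordinates of $(1,z)$ in a basis of this group.

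\begin{theorem}\label{finite}
For a fixed covariate law with finite support,
\[
\lim_{n\to\infty}\pi_n=\Phi(\sigma(x')-u_\alpha).
\]
\end{theorem}

In both theorems the stated power is attained by tests that are similar on the whole of $\mathcal H(s_0)$. Knowing the censoring law therefore brings no gain in these regimes.

As an illustration, let $z$ be the logarithm of a dose. For the doses $1,2,4$ we have $q'=2$ and $\sigma(x')=\sigma(x)$, so exactness is free. For the doses $1,2,5$ we have $q'=3$. A similar test must then allow the three groups to have unrelated tail indices, as in the separate treatment of the modalities in \cite{GTP}. There is a loss of power unless $\E[g(t_1)\mid\delta_1=1,z_1=z]$ is affine in $z$.

\section{The selection of the threshold}\label{selection}

Let $\beta$ be known, as in \cite{GJ}, and put $\widehat n_j=\sum_{t_i>s_j}\delta_i$. For $j<l$, the statistic of \cite{GJ} for testing $\mathcal H(s_j)$ against a change of index at $s_l$ is
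\[
LR_{j,l}=(\widehat n_j-\widehat n_l)\,\mathcal K\Big(\frac{\widehat n_j\widehat\theta_j-\widehat n_l\widehat\theta_l}{\widehat n_j-\widehat n_l},\widehat\theta_j\Big)+\widehat n_l\,\mathcal K(\widehat\theta_l,\widehat\theta_j),
\]
where $\mathcal K(\theta',\theta)=\theta'/\theta-1-\ln(\theta'/\theta)$. The threshold is lowered until one of these statistics exceeds a critical value. Our grid is deterministic, whereas \cite{GJ} uses order statistics.

Let $\widetilde n_k$ be $d+1-k$ plus the number of failures observed beyond $s_k$ among the first $\lfloor\sqrt n\rfloor$ individuals. Set $\gamma_k=(1/\widetilde n_k-1/\widetilde n_{k-1})^{1/2}>0$ and
\[
LR^*_{j,l}=\frac{\big(\sum_{j<k\le l}\gamma_k\xi_k\big)^2}{2\sum_{j<k\le l}\gamma_k^2}.
\]
Let $D$ be the $(1-\alpha)$-quantile of $\max_{j<l}LR^*_{j,l}$ when the $\gamma_k$ are held fixed and $\xi$ is standard normal. The \emph{breaking point} is the largest $s_j$, if any, with $\max_{l>j}LR^*_{j,l}>D$.

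\begin{corollary}\label{select}
For every $n$, every design and all censoring laws, a breaking point is found with probability exactly $\alpha$ under $\mathcal H(s_0)$. Under $\mathcal H(s_j)$, one is found in $[s_j,\infty)$ with probability at most $\alpha$. Under Conditions \ref{Creg} and \ref{Clat}, $LR^*_{j,l}-LR_{j,l}\to0$ in probability.
\end{corollary}

\section{Conclusion}

Tests of a Pareto tail in the censored Cox model can be calibrated exactly at no asymptotic cost, provided the covariates have at most a small multiple of $n$ digits. Beyond a larger multiple of $n$, exact calibration leaves no local power.

The constants $c_1$ and $c_2$ do not match, and we do not know whether there is a single critical value. The statistic of Theorem \ref{exact} is built to prove existence and is not offered as an algorithm. The negative results concern similar tests, and do not exclude conservative ones.

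\appendix

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{exact}}

Put $\nu=qd$. Under $\mathcal H(s)$, for a bounded function $f(t,x)$ vanishing for $t\le s$, let
\[
U_i(f)=\delta_if(t_i,x_i)-\lambda_i\int_0^{t_i}f(t,x_i)\frac{dt}t.
\]
This is an integral with respect to a counting process martingale, so that, given the covariates,
\begin{equation}\label{mart}
\E U_i(f)=0,\qquad \E U_i(f)U_i(f)^\top=\E\big[\delta_i\,f(t_i,x_i)f(t_i,x_i)^\top\big];
\end{equation}
see \cite[Chapter II]{ABGK}. Define $\psi=(\psi_1,\dots,\psi_d)$, with values in $\R^\nu$, by
\[
\psi_j(t,x)=(I_j^{-1}-I_{j-1}^{-1})^{-1/2}\big(I_j^{-1}\one_{t>s_j}-I_{j-1}^{-1}\one_{t>s_{j-1}}\big)x.
\]

\begin{lemma}\label{expansion}
Under Condition \ref{Creg}, with $\psi$ evaluated at $(t_1,x_1)$ in the expectations,
\[
\E[\delta_1\psi x_1^\top]=0,\qquad\E[\delta_1\psi\psi^\top]=\Id,\qquad \zeta=\frac1{\sqrt n}\sum_{i=1}^nU_i(\psi)+o_\Pp(1).
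\]
\end{lemma}

\begin{proof}
The first identity and the diagonal blocks of the second follow from $\E[\delta_1\one_{t_1>s_j}\one_{t_1>s_l}x_1x_1^\top]=I_{\max\{j,l\}}$. For $l<j$, the function $\psi_l$ is a fixed matrix times $x$ on the support of $\psi_j$. So the other blocks vanish by the first identity.

The eigenvalues of $I_j$ and of $I_j^{-1}-I_{j-1}^{-1}$ stay in a compact subset of $(0,\infty)$, and $\ln_+(t_1/s_0)$ has uniformly exponential tails. Hence $\widehat I_j=nI_j+O_\Pp(\sqrt n)$. The function $\mathcal L_j$ is concave, with gradient $\sum_iU_i(x\one_{t>s_j})=O_\Pp(\sqrt n)$ at $\eta$. By \eqref{mart}, its Hessian is $-nI_j+o_\Pp(n)$, uniformly on shrinking neighbourhoods of $\eta$. Therefore
\begin{equation}\label{mle}
\widehat\eta_j-\eta=(nI_j)^{-1}\nabla\mathcal L_j(\eta)+o_\Pp(n^{-1/2}),
\end{equation}
which gives the last assertion.
\end{proof}

The next two lemmas do not refer to the survival model. An \emph{array} of size $n$ is a list of rows $(x_i,A_i,B_i,y_i)$, $i\le n$, where
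\[
x_i\in\Gamma,\quad|x_i|\le K,\quad A_i,B_i\in\R^\nu,\quad|A_i|+|B_i|\le n^{1/20},\quad y_i\in\{0,1,*\}.
\]
Write $Y_i=A_i-B_i$ and $S=n^{-1/2}\sum_iY_i$.

Put the rows in a uniformly random order, and let $\Pp_*$ and $\E_*$ refer to this order alone. The first $m=\lfloor n^{1/3}\rfloor$ rows form the \emph{control group}, the next $n'=\lfloor n/2\rfloor$ the \emph{main group}, and the rest the \emph{reserve}. Let $\mathcal E$ be the event that the averages over the control group of
\begin{equation}\label{three}
Y_i,\qquad Y_iY_i^\top-\Id,\qquad B_ix_i^\top
\end{equation}
all have norm at most $1/\ln n$. Let $\mathcal R$ be the set of rows of the reserve with $y_i\ne*$, and
\[
W=\sum_{\mathcal R}y_ix_i,\qquad\mu=\frac12\sum_{\mathcal R}x_i,\qquad V=\frac14\sum_{\mathcal R}x_ix_i^\top,
\]
\[
J=\int_{\omega\in\Omega,\ |\omega|>1/K}\exp\Big(-\frac12\sum_{\mathcal R}\sin^2\frac{\omega\cdot x_i}2\Big)d\omega.
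\]
Let $\kappa$ be the minimum of $-\ln J$ and of the smallest eigenvalue of $V$. Denote by $p_0(w)$ the probability that $W=w$ when the $y_i$, $i\in\mathcal R$, are replaced by independent fair coins. Denote by $\varphi_V$ the centred normal density with covariance $V$.

Fix a smooth $\chi:\R^q\to[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, and let $\chi_0(t)=\min\{1,(t-1)_+\}$. For a fixed $R\ge1$, set
\[
\rho(w)=\chi_0\Big(\frac{R\kappa}n\Big)\chi\Big(\frac{w-\mu}{R\sqrt n}\Big),\qquad \vartheta=\Pp_*(\mathcal E)\,\E_*\rho(W)\in[0,1].
\]
If $\kappa>n/R$, set also
\[
G(w)=N^{-1}\rho(w)\varphi_V(w-\mu),\qquad\mathcal W=\{w\in\Gamma:|w-\mu|\le3R\sqrt n\}.
\]
For large $n$, both $G(w)$ and $G(w-x_i)$ vanish for $w\in\Gamma\setminus\mathcal W$. The estimates in the two lemmas are uniform over all arrays and all lattices.

\begin{lemma}\label{llt}
If $\kappa>n/R$ and $n$ is large, then $p_0>0$ on $\mathcal W$. Uniformly in $w\in\mathcal W$ and $|x|\le K$,
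\[
\frac{G(w)}{p_0(w)}=\rho(w)+o(1),\qquad\frac{G(w)-G(w-x)}{p_0(w)}=\frac{h(w)\cdot x}{\sqrt n}+O\Big(\frac1n\Big),
\]
where $h(w)=\sqrt n\,\nabla G(w)/p_0(w)=O(1)$.
\end{lemma}

\begin{proof}
By Fourier inversion on $\Gamma$,
\[
Np_0(w)=(2\pi)^{-q}\int_\Omega e^{-\ii\omega\cdot(w-\mu)}\prod_{\mathcal R}\cos\frac{\omega\cdot x_i}2\,d\omega.
\]
Since $|\cos u|\le\exp(-\frac12\sin^2u)$, the region $|\omega|>1/K$ contributes at most $J\le e^{-n/R}$. In the remaining region put $\omega=V^{-1/2}\omega'$, and note that the eigenvalues of $V/n$ lie in $[1/R,K^2]$. As $0\le\cos u\le e^{-u^2/2}$ for $|u|\le1/2$, the product is at most $e^{-|\omega'|^2/2}$. It converges to this bound locally uniformly. Dominated convergence gives
\[
Np_0(w)=\varphi_V(w-\mu)+o(n^{-q/2})\quad\text{uniformly in }w\in\Gamma.
\]
On $\mathcal W$, the quantity $n^{q/2}\varphi_V(w-\mu)$ is bounded away from zero. The derivatives of order $k\le2$ of $NG$ are $O(n^{-(q+k)/2})$. Taylor's formula ends the proof.
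\end{proof}

\begin{lemma}\label{key}
Fix $a\in\R^\nu$ and $R\ge1$. For large $n$ there is a bounded complex function $\Psi_a$ of the array, with $\Psi_0=0$, such that the following holds.
\begin{enumerate}
\item[(a)] Suppose that the $x_i$ are fixed, the rows are random and independent, and for some $v\in\R^q$ and all $i$,
\begin{equation}\label{odds}
\Pp(y_i=1)=e^{v\cdot x_i}\Pp(y_i=0),\qquad\E\,a\cdot A_i=e^{v\cdot x_i}\E\,a\cdot B_i.
\end{equation}
Then $\E\Psi_a=0$.
\item[(b)] With a constant $c_a$ not depending on $R$,
\[
\limsup_{n\to\infty}\ \sup_{\rm arrays}\Big|\Psi_a-\vartheta\big(e^{\ii a\cdot S+|a|^2/2}-1\big)\Big|\le\frac{c_a}R.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Label the main group $1,\dots,n'$ in its random order, and set
\[
S_l=\frac2{\sqrt n}\sum_{i\le l}Y_i,\qquad M_l=\exp\Big(\ii a\cdot S_l+\frac{2|a|^2l}n\Big),
\]
so that $|M_l|\le e^{|a|^2}$. If $\kappa>n/R$ and $w\in\mathcal W$, let
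\[
T_l(w)=\frac{2\ii}{\sqrt n}\sum_{i\le l}M_{i-1}\,\frac{(a\cdot A_i)\,G(w)-(a\cdot B_i)\,G(w-x_i)}{p_0(w)}.
\]
Otherwise let $T_l(w)=0$. Let $\tau$ be the first $l$ with $\max_w|T_l(w)|>e^{|a|^2}+2$, or $n'$ if there is none. Define
\[
\Psi_a=\E_*\big[\one_{\mathcal E}\,T_\tau(W)\big].
\]
By Lemma \ref{llt} the increments of $T_l(w)$ tend to zero uniformly, so $|T_\tau(W)|\le e^{|a|^2}+3$ for large $n$.

\emph{Proof of (a).} Fix the order, and condition on the control group and on $\mathcal R$. We may assume $\kappa>n/R$. The $y_i$, $i\in\mathcal R$, are then independent with odds $e^{v\cdot x_i}$, and independent of the main group. So $W$ has the law $p_0(w)e^{v\cdot w}/Z$, with a normalizing constant $Z$. As $x_i\in\Gamma$, a shift of the summation variable gives
\[
\E\frac{G(W-x_i)}{p_0(W)}=e^{v\cdot x_i}\,\overline G,\qquad\E\frac{G(W)}{p_0(W)}=\overline G,\qquad \overline G=\frac1Z\sum_{w\in\Gamma}G(w)e^{v\cdot w}.
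\]
The time $\tau$ depends on $\mathcal R$ and on the main group, but not on the value of $W$. Integrating $T_\tau(W)$ with respect to $W$ therefore yields
\[
\frac{2\ii\,\overline G}{\sqrt n}\sum_{i\le\tau}M_{i-1}\,a\cdot(A_i-e^{v\cdot x_i}B_i).
\]
By \eqref{odds} this is a stopped bounded martingale started at zero, and its mean is zero.

\emph{Proof of (b).} Take any sequence of arrays; only the order is random now. Suppose first that the average over the whole array of one of the quantities \eqref{three} has norm above $2/\ln n$. Its average over the control group has variance $O(n^{1/5}/m)$, so $\Pp_*(\mathcal E)\to0$ by Chebyshev's inequality. Then $\Psi_a$ and $\vartheta$ both tend to zero.

We may thus assume that the three averages over the array tend to zero. This remains true when any control group is removed. We condition on that group, and the estimates below are uniform in it.

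Let $F_i$ be an entry of one of the quantities \eqref{three}, so that $F_i=O(n^{1/10})$. We claim that
\begin{equation}\label{lln}
\max_{l\le n'}\Big|\frac1n\sum_{i\le l}M_{i-1}F_i\Big|\to0\quad\text{in probability.}
\end{equation}
Indeed, the conditional mean of $F_i$ given the earlier rows is the average over the rows not yet drawn. There are at least $n/3$ of them, so this average is $o(1)+O(n^{-2/5})$ in $L^2$. After subtracting the conditional means we have a martingale, whose maximum is $O(n^{-2/5})$ in $L^2$ by Doob's inequality. This proves \eqref{lln}.

Taylor's formula gives
\[
M_i-M_{i-1}=M_{i-1}\Big(\frac{2\ii}{\sqrt n}\,a\cdot Y_i-\frac2n\big((a\cdot Y_i)^2-|a|^2\big)+O(n^{-27/20})\Big).
\]
By Lemma \ref{llt}, for $\kappa>n/R$ and $w\in\mathcal W$,
\[
T_l(w)=\frac{G(w)}{p_0(w)}\,\frac{2\ii}{\sqrt n}\sum_{i\le l}M_{i-1}\,a\cdot Y_i+h(w)\cdot\frac{2\ii}n\sum_{i\le l}M_{i-1}(a\cdot B_i)x_i+o(1).
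\]
Together with \eqref{lln}, these two displays show that
\[
\max_{l,w}|T_l(w)-\rho(w)(M_l-1)|\to0\quad\text{in probability.}
\]
In particular $\tau=n'$ with probability tending to one. By boundedness,
\begin{equation}\label{psi}
\Psi_a=\E_*\big[\one_{\mathcal E}\,\rho(W)(M_{n'}-1)\big]+o(1).
\end{equation}

The main group is a simple random sample, with sampling fraction tending to $1/2$, from a population of vectors of size $o(\sqrt n)$ whose covariance tends to $\Id$. The mean of $S_{n'}$ is $S+O(mn^{-9/20})=S+o(1)$. By the central limit theorem for sampling without replacement \cite{Haj}, $S_{n'}-S$ converges in law to the standard normal law. Hence
\begin{equation}\label{clt}
\E_*[M_{n'}\mid\text{control group}]=e^{\ii a\cdot S+|a|^2/2}+o(1).
\end{equation}

Finally, $\rho(W)$ is nearly constant. Adding or removing one row of the reserve changes $\kappa$ by at most $K^2$ and $W-\mu$ by at most $K$. A transposition of the order therefore changes $\rho(W)$ by at most $\Delta=c'(R/n+1/(R\sqrt n))$, where $c'$ depends only on $K$ and $\chi$. Revealing the order one position at a time gives a martingale with increments bounded by $\Delta$. So the standard deviation of $\rho(W)$ is at most $\Delta\sqrt n=c'/R+o(1)$. Replacing $\rho(W)$ by its mean in \eqref{psi} and using \eqref{clt}, we obtain (b) with $c_a=c'(e^{|a|^2}+1)$.
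\end{proof}

We now prove the theorem. Fix $\varepsilon\in(0,1/4)$; it will tend to zero in the last step.

\medskip\noindent\textbf{Step 1. The array.}
The first $\lfloor\varepsilon n\rfloor$ individuals form a pilot sample, and the other $n_1$ will form the array. Let $\widetilde\eta$ be the estimator $\widehat\eta_0$ computed from the pilot, and $\widetilde\lambda_i=r_ie^{\widetilde\eta\cdot x_i}$. Let $\widetilde\psi$ be obtained from $\psi$ by replacing the $I_j$ by their pilot averages, and by setting it to zero for $t>s_0\exp(\ln^2n)$.

We take for $\xi$ an independent standard normal vector if these quantities are undefined, if some $|x_i|>K$, or if for some $i$
\[
\sup_t|\widetilde\psi(t,x_i)|\,(1+\widetilde\lambda_i\ln^2n)>n_1^{1/20}.
\]
This decision depends only on the pilot and on the design. Otherwise, for $i$ outside the pilot, set
\[
A_i=\delta_i\widetilde\psi(t_i,x_i),\qquad B_i=\widetilde\lambda_i\int_0^{t_i}\widetilde\psi(t,x_i)\frac{dt}t.
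\]
Draw independent artificial times $X_i^*>s_d$ with hazards $\widetilde\lambda_i/t$. Put $y_i=1$ if $\delta_i=1$ and $s_d<t_i\le X_i^*$. Put $y_i=0$ if $t_i>X_i^*$, and $y_i=*$ otherwise. This defines an array of size $n_1$.

Assume $\mathcal H(s_j)$, and condition on the pilot and the design. Whatever the censoring,
\[
\frac{\Pp(y_i=1)}{\lambda_i}=\int_{s_d}^\infty\Pp(t_i>t)\,\Pp(X_i^*>t)\frac{dt}t=\frac{\Pp(y_i=0)}{\widetilde\lambda_i}.
\]
If the first $j$ blocks of $a$ are zero, then $a\cdot\widetilde\psi$ vanishes for $t\le s_j$. By \eqref{mart}, condition \eqref{odds} then holds with $v=\eta-\widetilde\eta$. Lemma \ref{key}(a) gives
\begin{equation}\label{zero}
\E[\Psi_a\mid\text{pilot}]=0\quad\text{for all such }a.
\end{equation}

\medskip\noindent\textbf{Step 2. Behaviour of the array under the assumptions of (ii).}
With probability tending to one, the array is defined and no $t_i$ exceeds $s_0\exp(\ln^2n)$. Write $\psi(t,x)=\sum_{j=0}^dH_jx\one_{t>s_j}$, and let $\widetilde H_j$ be the corresponding matrices for $\widetilde\psi$. Both $\widetilde H_j-H_j$ and $\widetilde\eta-\eta$ are $O_\Pp(n^{-1/2})$, and $\sum_jH_jI_j=0$ by Lemma \ref{expansion}. With the likelihoods and sums taken outside the pilot,
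\begin{align*}
\sum_iY_i=\sum_j\widetilde H_j\nabla\mathcal L_j(\widetilde\eta)&=\sum_jH_j\big(\nabla\mathcal L_j(\eta)-n_1I_j(\widetilde\eta-\eta)\big)+o_\Pp(\sqrt n)\\
&=\sum_iU_i(\psi)+o_\Pp(\sqrt n).
\end{align*}
Thus $S$ is asymptotically standard normal and, by Lemma \ref{expansion},
\begin{equation}\label{close}
\limsup_n\E\min\{1,|S-\zeta|\}\le\sqrt{2\nu\varepsilon}.
\end{equation}

We show next that, for $R$ large enough,
\begin{equation}\label{weight}
\limsup_n\E(1-\vartheta)\le\varepsilon.
\end{equation}
The rows are exchangeable, so it is enough to bound $\Pp(\mathcal E^c)+\Pp(\rho(W)\ne1)$ for a fixed order. Replacing $(\widetilde\psi,\widetilde\eta)$ by $(\psi,\eta)$ changes the $A_i$ and $B_i$ by $O_\Pp(n^{-1/2}\ln^2n)$, uniformly in $i$. After this replacement the quantities \eqref{three} are i.i.d.\ with bounded variance, and they are centred by \eqref{mart} and Lemma \ref{expansion}. Hence $\Pp(\mathcal E)\to1$.

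For large $n$ the reserve has at least $n/3$ rows, and each of its failures observed beyond $s_d$ belongs to $\mathcal R$. By Condition \ref{Creg}, the eigenvalues of $V$ exceed $n/(13K)$ with probability tending to one. From $e^{-u/2}\le1-u/3$ on $[0,1]$ and Condition \ref{Clat},
\[
\E J\le(2\pi)^qN\Big(1-\frac1{6K^3}\Big)^{n/3}\le(2\pi)^qe^{-n/(180K^3)}.
\]
So $\kappa\ge n/(200K^3)$ with probability tending to one, and then the factor $\chi_0$ in $\rho$ equals one if $R\ge400K^3$. Given the pilot, the design and $\mathcal R$, the vector $W-\mu$ has mean $O(n|\widetilde\eta-\eta|)$ and variance $O(n)$. Hence $(W-\mu)/\sqrt n$ is tight. It does not depend on $R$, and \eqref{weight} follows.

\medskip\noindent\textbf{Step 3. A trigonometric partition of unity.}
Let $\mathcal N$ be a standard normal variable. We need nonnegative trigonometric polynomials $f_1,\dots,f_L$ with sum one, and a partition of $\R$ into intervals $\mathcal I_1,\dots,\mathcal I_L$, with two properties. First,
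\[
\varpi_l:=\Pp(\mathcal N\in\mathcal I_l)=\E f_l(\mathcal N)>0.
\]
Second, if $l$ is drawn with probabilities $f_l(\mathcal N)$ and then $\mathcal N'$ from the normal law conditioned on $\mathcal I_l$, we have $\E\min\{1,|\mathcal N'-\mathcal N|\}\le\varepsilon$.

To obtain them, cut $\R$ into $L$ intervals of equal normal probability, with $L$ large. Restrict their indicators to a long interval centred at zero, extend periodically, and take Fej\'er means of high order. These are nonnegative, sum to one, and are arbitrarily close to the indicators in $L^1$ of the normal law. The consecutive intervals $\mathcal I_l$ with probabilities $\E f_l(\mathcal N)$ are then arbitrarily close to the original ones, which gives the second property.

For $\mathbf l\in\{1,\dots,L\}^\nu$ and $u\in\R^\nu$, write
\[
f_{\mathbf l}(u)=\prod_kf_{l_k}(u_k)=\sum_ac_{\mathbf l,a}e^{\ii a\cdot u},\qquad\varpi_{\mathbf l}=\prod_k\varpi_{l_k}=\sum_ac_{\mathbf l,a}e^{-|a|^2/2},
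\]
where $a$ runs over a finite set.

\medskip\noindent\textbf{Step 4. The statistic.}
Define
\[
P_{\mathbf l}=\varpi_{\mathbf l}+(1-\varepsilon)\operatorname{Re}\sum_ac_{\mathbf l,a}e^{-|a|^2/2}\Psi_a.
\]
By Lemma \ref{key}(b), we can fix $R$ satisfying \eqref{weight} such that, for large $n$ and \emph{every} array,
\[
\big|P_{\mathbf l}-\varpi_{\mathbf l}-(1-\varepsilon)\vartheta\,(f_{\mathbf l}(S)-\varpi_{\mathbf l})\big|\le\varepsilon\varpi_{\mathbf l}.
\]
Consequently
\begin{equation}\label{positive}
P_{\mathbf l}\ge(1-\varepsilon)\vartheta f_{\mathbf l}(S)\ge0.
\end{equation}
Since $\sum_lf_l=1$, summing $P_{\mathbf l}$ over the index $l_k$ removes all the terms with $a_k\ne0$. As $\Psi_0=0$, the $P_{\mathbf l}$ sum to one. Draw $\mathbf l$ with these probabilities. Then draw $\xi$ from the standard normal law conditioned on $\prod_k\mathcal I_{l_k}$.

Under $\mathcal H(s_j)$, sum $P_{\mathbf l}$ over the indices of the first $j$ blocks. Only the $\Psi_a$ covered by \eqref{zero} remain. Given the pilot, the other indices are therefore independent with law $(\varpi_l)$, and $(\xi_{j+1},\dots,\xi_d)$ is standard normal.

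Under the assumptions of (ii), \eqref{positive} shows that, with probability at least $(1-\varepsilon)\vartheta$, the vector $\xi$ is produced from $S$ by the mechanism of Step 3 in each coordinate. This mechanism depends continuously on $S$, which is asymptotically standard normal. With \eqref{close} and \eqref{weight} we get
\[
\limsup_n\E\min\{1,|\xi-\zeta|\}\le(\nu+2)\varepsilon+\sqrt{2\nu\varepsilon}.
\]
All the bounds used are uniform over the laws and lattices allowed in (ii). The sample size from which the construction is defined depends only on $\varepsilon$, $K$, $q$ and $d$. We may therefore take a deterministic sequence $\varepsilon=\varepsilon_n\ge n^{-1/2}$ tending to zero slowly enough. For the finitely many remaining $n$, let $\xi$ be an independent standard normal vector. Then (i) and (ii) both hold. \qed

\subsection{Proof of Theorem \ref{arith}}

Use the time scale $u=\ln(t/s_0)$, in which the failure times are exponential. Let $F_i$ be the law of the $i$th censoring time in this scale. Under $\Pp_\lambda$, the law of the $i$th observation is
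\[
\lambda_ie^{-\lambda_iu}F_i([u,\infty))\,du\ \text{ on }\{\delta=1\},\qquad e^{-\lambda_iu}F_i(du)\ \text{ on }\{\delta=0\}.
\]
By Condition \ref{Ccens}, for complex $\lambda_i$ with $\operatorname{Re}\lambda_i>-1/K$ this is a complex measure of total variation at most $K(1+K|\lambda_i|)$. Hence $\Theta(\lambda)=\E_\lambda(\phi-\alpha)$ extends analytically to the product of these half-planes, with
\begin{equation}\label{growth}
|\Theta(\lambda)|\le\prod_iK(1+K|\lambda_i|).
\end{equation}

Near the origin write $\Theta(\lambda)=\sum_{\mathbf m}\Theta_{\mathbf m}\lambda^{\mathbf m}$, over multi-indices $\mathbf m$. Similarity means that $\Theta(\varrho e^{\beta\cdot z_1},\dots,\varrho e^{\beta\cdot z_n})=0$ for all $\varrho>0$ and all $\beta$. The coefficient of each power of $\varrho$ is a finite sum of exponentials in $\beta$, and distinct exponentials are linearly independent. Therefore
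\begin{equation}\label{fibre}
\sum_{\mathbf m:\ \sum_im_ix_i=w}\Theta_{\mathbf m}=0\qquad\text{for every }w\in\R^{p+1}.
\end{equation}
These sums are finite, since the first coordinate of $w$ is $|\mathbf m|$.

(i) For $\lambda$ as in the statement, $\lambda^{\mathbf m}$ is constant within each sum \eqref{fibre}. So $\Theta(\varrho\lambda)=0$ for small $\varrho$, and for $\varrho=1$ by analytic continuation.

(ii) Two distinct multi-indices in the same sum \eqref{fibre} differ by a relation $k$ with $\frac12\sum|k_i|\le|\mathbf m|$. Thus $\Theta_{\mathbf m}=0$ for $|\mathbf m|<\ell$, and $\varrho\mapsto\Theta(\varrho\lambda)$ has a zero of order at least $\ell$ at the origin. This function is analytic in the disc $|\varrho-1|<1+1/(K\Lambda)$, where \eqref{growth} bounds it by $(2K(1+K\Lambda))^n$. Jensen's formula at the centre of the disc gives (ii).

(iii) Here $\Theta$ vanishes identically. So the bounded function $\E[\phi\mid X_1,\dots,X_n]-\alpha$ has zero Laplace transform in the scale $u$, and it is zero almost everywhere. \qed

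\subsection{Proof of Theorem \ref{nopower}}

Put $\Lambda=e^{K^2}+1$. Choose an integer $L$ with
\[
2K(1+K\Lambda)\big(1+1/(K\Lambda)\big)^{-L}\le1/2,
\]
and let $c=\ln(6(2L+1))$. The number of $k\in\Z^n$ with $\sum|k_i|\le2Ln$ is at most $2^n\binom{(2L+1)n}n\le(2e(2L+1))^n$. A given $k\ne0$ is a relation with probability at most $e^{-cn}$, as one sees by conditioning on all the covariates but one with $k_i\neq0$. So $\ell>Ln$ with probability tending to one. We fix such a design. By Theorem \ref{arith}(ii),
\begin{equation}\label{tiny}
|\E_\lambda\phi-\alpha|\le2^{-n}\qquad\text{for all }\lambda\in(0,\Lambda]^n.
\end{equation}

It remains to approximate \eqref{alt} by a signed mixture of the $\Pp_\lambda$. We keep the scale $u$ and regard $g$ as a function of $u$. Put $\lambda_i=e^{\eta\cdot x_i}$, $e_\lambda(u)=\lambda e^{-\lambda u}$ and
\[
\mathcal A_ig(u)=g(u)-\lambda_i\int_0^ug.
\]
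By \eqref{mart} without censoring, $\int(\mathcal A_ig)^2e_{\lambda_i}=\int g^2e_{\lambda_i}$ for bounded $g$.

By uniqueness of the Laplace transform, the functions $e^{-\gamma u}$, $0<\gamma\le1$, span a dense subspace of $L^2(\exp(-e^{-K^2}u)\,du)$. Given $\varepsilon>0$, there is thus a finite sum $g^\circ(u)=\sum_la_le^{-\gamma_lu}$, not depending on $n$, with $\int(g-g^\circ)^2e_{\lambda_i}\le\varepsilon^2$ for all $i$. Set
\[
f_i^\circ=e_{\lambda_i}\Big(1+\frac{\mathcal A_ig^\circ}{\sqrt n}\Big)=e_{\lambda_i}+\frac1{\sqrt n}\sum_l\frac{a_l\lambda_i}{\gamma_l}\big(e_{\lambda_i+\gamma_l}-e_{\lambda_i}\big).
\]
Since $\mathcal A_ig^\circ$ is bounded, $f_i^\circ$ is a probability density for large $n$. The product of the $f_i^\circ$ is a linear combination of products of exponential densities with rates in $(0,\Lambda]$. The absolute values of its coefficients sum to $e^{O(\sqrt n)}$. By \eqref{tiny}, the power of $\phi$ under this product is $\alpha+o(1)$.

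Let $f_i$ be the density of the $i$th failure time under \eqref{alt}. Then
\[
\sqrt{f_i/e_{\lambda_i}}=\Big(1+\frac g{\sqrt n}\Big)^{1/2}\exp\Big(-\frac{\lambda_i}{2\sqrt n}\int_0^ug\Big)=1+\frac{\mathcal A_ig}{2\sqrt n}+O\Big(\frac1n\Big)
\]
in $L^2(e_{\lambda_i})$, uniformly in $i$. The same expansion holds for $f_i^\circ$, with $g^\circ$ in place of $g$. The Hellinger bound for product measures gives
\[
\Big\|\prod_if_i-\prod_if_i^\circ\Big\|_1\le2\Big(\sum_i\big\|\sqrt{f_i}-\sqrt{f_i^\circ}\big\|_2^2\Big)^{1/2}\le\varepsilon+o(1).
\]
Censoring does not increase this distance. So the power against \eqref{alt} is within $\varepsilon+o(1)$ of $\alpha$, uniformly over the designs considered, and $\varepsilon$ is arbitrary. \qed

\subsection{Verification of Conditions \ref{Creg} and \ref{Clat}}\label{verification}

In both models of Section \ref{examples}, the probability of observing a failure in a given cell is bounded below, uniformly in the covariate. It is therefore enough to bound below the eigenvalues of $\E x_1x_1^\top$ and the ratio of $\E(1-\cos\omega\cdot x_1)$ to $\min\{1,|\omega|^2\}$.

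In Theorem \ref{digits} we may take $z_1$ uniform on $\{0,1/Q,\dots,1\}^p$, where $Q=10^b$. Its coordinates are independent with variance at least $1/12$, which gives the first bound. Write $\omega=(\omega_0,\omega')$. The standard estimate of the Dirichlet kernel is
\[
\Big|\frac{\sin((Q+1)u/2Q)}{(Q+1)\sin(u/2Q)}\Big|\le1-c'\min\{1,u^2\},\qquad|u|\le\pi Q,
\]
with an absolute constant $c'>0$. It shows that $\E(1-\cos\omega\cdot x_1)$ dominates a multiple of $\min\{1,|\omega'|^2\}$. It then also dominates a multiple of $\omega_0^2$, because $|\omega_0|\le\pi$ and
\[
1-\cos\omega_0\le2(1-\cos\omega\cdot x_1)+2(1-\cos\omega'\cdot z_1).
\]

In Theorem \ref{finite} we use $x'$ in place of $x$, with $\Gamma=\Z^{q'}$ and $N=1$. As $x$ is a linear function of $x'$, this only enlarges $\mathcal H(s_0)$. The values of $x'$ generate $\Z^{q'}$. Hence $\E x'x'^\top$ is positive definite, and the smooth function $\E(1-\cos\omega\cdot x')$ vanishes on $[-\pi,\pi]^{q'}$ only at the origin, where its Hessian is $\E x'x'^\top$. Both bounds follow.

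\subsection{Proof of Theorems \ref{digits} and \ref{finite}}

Multiply the null hazards by $1+n^{-1/2}f(t,x_i)+O(1/n)$, with $f$ bounded. Under the null, a Taylor expansion and \eqref{mart} show that the log-likelihood ratio is
\begin{equation}\label{lan}
\frac1{\sqrt n}\sum_iU_i(f)-\frac12\E[\delta_1f^2(t_1,x_1)]+o_\Pp(1).
\end{equation}
Let $v$ attain the minimum in $\sigma^2(x)$. A test similar on $\mathcal P$ has rejection probability $\alpha$ at $\eta+v/\sqrt n$. Apply \eqref{lan} with $f=g$ and with $f=v\cdot x$. The Neyman--Pearson lemma and Le Cam's third lemma \cite[Chapter 6]{vdV} give $\pi_n\le\Phi(\sigma(x)-u_\alpha)+o(1)$.

For the reverse inequality, use the scalar product $\E[\delta_1ff']$. The functions that are linear in $x$ on each cell and orthogonal to the coordinates of $x$ form a space of dimension $qd$. By Lemma \ref{expansion}, the coordinates of $\psi$ are an orthonormal basis of it. Hence $g-v\cdot x=\sigma(x)\,a\cdot\psi$ for a unit vector $a$. By Theorem \ref{exact}(i), the test that rejects when $a\cdot\xi>u_\alpha$ is similar on $\mathcal H(s_0)$. Whenever Theorem \ref{exact}(ii) applies, \eqref{lan} and Le Cam's third lemma show that its power is $\Phi(\sigma(x)-u_\alpha)+o(1)$.

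In Theorem \ref{digits}, Conditions \ref{Creg}--\ref{Ccens} hold with a constant $K$ not depending on $b$, by Section \ref{verification}. Since $N=10^{pb}$, the first case follows for $c_1$ small. Since $\sup_z\Pp(z_1=z)=O(10^{-pb})$, the second follows from Theorem \ref{nopower} for $c_2$ large.

In Theorem \ref{finite}, every relation among the $x_i$ also holds among the $x'(z_i)$. By Theorem \ref{arith}(i), a test similar on $\mathcal P$ is similar on the larger family $\lambda_i=\exp(\eta'\cdot x'(z_i))$, $\eta'\in\R^{q'}$. Both arguments above therefore apply with $x'$ in place of $x$. \qed

\subsection{Proof of Corollary \ref{select}}

The statistics $LR^*_{j',l}$ with $j'\ge j$ involve only $\xi_{j+1},\dots,\xi_d$. Under $\mathcal H(s_j)$ these are i.i.d.\ standard normal and independent of the $\gamma_k$. The law defining $D$ is continuous, and the first two assertions follow.

We have $\mathcal K(\theta',\theta)\sim\frac12(\theta'/\theta-1)^2$ as $\theta'/\theta\to1$. With \eqref{mle} this gives
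\[
LR_{j,l}=\frac{(\widehat\eta_l-\widehat\eta_j)^2}{2(1/\widehat n_l-1/\widehat n_j)}+o_\Pp(1).
\]
The fraction is $LR^*_{j,l}$ with $\zeta_k$ and $\widehat n_k$ in place of $\xi_k$ and $\widetilde n_k$. It is unchanged when all the counts are multiplied by the same factor. Both $\widehat n_k/n$ and $\widetilde n_k/\sqrt n$ equal $I_k+o_\Pp(1)$, so Theorem \ref{exact}(ii) ends the proof. \qed

\end{document}
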